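# Homogeneity Tests of Covariance for High-Dimensional Functional Data: A Short Proof of the Null Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the maximum-type test of Santo and Zhong (2020) for a change in the covariance matrix of $p$ variables recorded at $T$ times on $n$ subjects. Their main theorem states that, under the null hypothesis, the test statistic has the same limiting distribution as the maximum of a Gaussian process. We observe that the underlying U-statistics are exactly harmonic quartic polynomials in Gaussian variables. The Gaussian approximation then rests on one integration by parts and one sum over a path with four vertices. Read pointwise, the theorem is proved under a single condition weaker than the original ones. Read uniformly, as calibration of the test requires, it is proved under the same condition when the exact standard deviations are used. With the estimated standard deviations, the uniform statement is false as printed. We prove it under two further conditions and show that neither can be omitted.

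## 1. Introduction

Functional connectivity in an fMRI experiment is often summarized by a covariance matrix, and one wants to know whether this matrix changes during the scan. Let $Y_{it}$ be the $p$-dimensional measurement on subject $i\le n$ at time $t\le T$, with covariance matrix $\Sigma_t$. The hypothesis of interest is

$$H_0:\ \Sigma_1=\cdots=\Sigma_T=\Sigma .$$

Li and Chen (2012) used U-statistics to compare two large covariance matrices. Zhong, Li and Santo (2019) treated a fixed number of dependent repeated measurements. Santo and Zhong (2020), cited below as SZ, let $T$ diverge and proposed a statistic $\mathcal M_n$, the maximum of $T-1$ studentized U-statistics. Their main result, Theorem 2 of SZ, asserts that $\mathcal M_n$ has the same limiting distribution as a Gaussian maximum $W_n$, whatever the relative growth of $n$, $p$ and $T$. We refer throughout to the arXiv statement. We have not seen its supplementary proofs or the later article of Zhong (2023).

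The assertion needs interpretation, because $W_n$ diverges at the rate $(\log\log T)^{1/2}$. Write $\mathrm{Kol}(X,X')=\sup_x|\mathrm{pr}(X\le x)-\mathrm{pr}(X'\le x)|$. The pointwise and uniform readings are

- **(P)** $\mathrm{pr}(\mathcal M_n\le x)-\mathrm{pr}(W_n\le x)\to0$ for each fixed $x$;
- **(U)** $\mathrm{Kol}(\mathcal M_n,W_n)\to0$.

Only (U) justifies using the quantiles of $W_n$ as critical values. We prove (P) under the hypotheses of SZ. Under the same hypotheses we prove (U) for the exactly standardized maximum. For $\mathcal M_n$ itself, (U) is false under those hypotheses, so our proof of it necessarily uses additional conditions.

SZ pass from fixed-$T$ limit theory to weak convergence of a process. We compare the two maxima directly. No central limit theorem for a single U-statistic is needed, and no limiting process has to be constructed. The terms that correct for the unknown means are part of the harmonic polynomial, so they need no separate approximation. A single Cauchy–Schwarz bound on tensor contractions replaces the expansion of higher moments into traces.

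Several ingredients are borrowed. The comparison in Lemma 4, which we reprove, is that of Koike (2019). It builds on Chatterjee (2005), Nourdin and Peccati (2009), and Chernozhukov, Chetverikov and Kato (2015). The diagram count follows the method of Breuer and Major (1983). Discarding ranges that are short on the logarithmic scale goes back to Darling and Erdős (1956). Cai and Hu (2026) give related approximations for maxima of canonical U-statistics of order two, under conditions linking $n$ to the number of statistics. Our contribution is the exact representation, the contraction bound in Lemma 2, and the analysis of the studentization.

Section 2 sets out the model and the statistic. Section 3 states the approximation theorems, and Section 4 gives the counterexamples. The proofs form the Supplementary material.

## 2. Data model and test statistic

The model is $Y_{it}=\mu_t+\Gamma_tZ_i$, where $Z_1,\dots,Z_n$ are independent $N(0,I_m)$ vectors. Put $C_{sh}=\Gamma_s\Gamma_h^{\mathrm T}$, so that $C_{ss}=\Sigma_s$. Both $p$ and $T$ diverge with $n$.

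Let $P_n^k=n!/(n-k)!$, and let $\sum^*$ run over distinct $i,j,k,l\le n$. The quantity $\vartheta_{ss'hh'}=\operatorname{tr}(C_{sh}C_{s'h'}^{\mathrm T})$ has the unbiased estimator

$$U_{ss'hh'}=\frac1{4P_n^4}{\sum}^*(Y_{is}-Y_{ks})^{\mathrm T}(Y_{js'}-Y_{ls'})\,(Y_{ih}-Y_{kh})^{\mathrm T}(Y_{jh'}-Y_{lh'}). \tag{1}$$

Multiplying out the differences gives the four-term statistic $U(s,s',h,h')$ of SZ.

For $t\in\mathcal T=\{1,\dots,T-1\}$, let $w(t)=t(T-t)$ and

$$L_t=\sum_{s\le t<s'}(e_s-e_{s'})(e_s-e_{s'})^{\mathrm T},$$

where the $e_s$ are coordinate vectors. In this notation, the quantities defined by SZ are

$$\hat D_{nt}=\frac1{w(t)}\sum_{s,s'}L_t(s,s')U_{ss'ss'},\qquad V_{tq}=\sum_{s,s',h,h'}L_t(s,s')L_q(h,h')\,\vartheta_{ss'hh'}^2 .$$

Write $V_t=V_{tt}$, and obtain $\hat V_t$ from $V_t$ by substituting $U$ for $\vartheta$. With $\hat\sigma_{nt}^2=4\hat V_t/\{nw(t)\}^2$, the test statistic and its exactly standardized version are

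$$\mathcal M_n=\max_{t\in\mathcal T}\frac{\hat D_{nt}}{\hat\sigma_{nt}},\qquad \mathcal M_n^\circ=\max_{t\in\mathcal T}\frac{\hat D_{nt}}{\{\operatorname{var}(\hat D_{nt})\}^{1/2}} .$$

A ratio with zero denominator is set to zero.

Let $G$ be a centered Gaussian vector with covariances $R_{tq}=\operatorname{corr}(\hat D_{nt},\hat D_{nq})$. Put $W_n=\max_tG_t$, and let $W_{n,\alpha}$ be its upper $\alpha$-quantile. SZ assume that $R$ has a limit. Since the size of $R$ grows with $n$, we work with $R$ itself and assume no limit.

## 3. Null distribution of the homogeneity test

Theorem 2 of SZ assumes three conditions, which we list under their original labels. Here $\|\cdot\|$ is the Frobenius norm.

- **C1.** $\|\Gamma_{s_2}^{\mathrm T}C_{s_1h_1}\Gamma_{h_2}\|^2=o(V_t)$ for all $s_1,s_2,h_1,h_2$.
- **C3.** $\sum_{s_1,h_1\le t<s_2,h_2}\operatorname{tr}^4(C_{s_uh_k}C_{s_vh_l}^{\mathrm T})=o(V_t^2)$ for $u,v,k,l\in\{1,2\}$.
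- **C4.** $\|C_{sh}\|^4\asymp\psi(|s-h|)\operatorname{tr}^2(\Sigma_s\Sigma_h)$, where $\psi>0$ and $\sum_k\psi^{1/2}(k)<\infty$.

We need only the following consequence of C4 under $H_0$.

- **A.** $\max_s\sum_h\|C_{sh}\|^2\le K\operatorname{tr}(\Sigma^2)$ for a constant $K$.

**Theorem 1.** *Under $H_0$ and Condition A, $\mathrm{Kol}(\mathcal M_n^\circ,W_n)\to0$.*

Theorem 1 restricts neither the growth rates nor the spectrum of $\Sigma$. Estimating the standard deviations brings in two more conditions. Let $\lambda=\lambda_{\max}(\Sigma)/\{\operatorname{tr}(\Sigma^2)\}^{1/2}$.

- **B1.** $T=o(n^2)$.
- **B2.** $\lambda^2\log\log T\to0$.

Condition B1 makes $\hat V_t$ consistent for $V_t$. Condition B2 makes $4V_t/\{nw(t)\}^2$ an accurate enough formula for the variance. If the eigenvalues of $\Sigma$ are bounded above and away from zero, B2 says only that $\log\log T=o(p)$.

**Theorem 2.** *Assume $H_0$ and Condition A.*

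*(i) Both $\mathcal M_n$ and $W_n$ tend to infinity in probability. Hence (P) holds.*

*(ii) If B1 and B2 also hold, then (U) holds. In particular, $\mathrm{pr}(\mathcal M_n>W_{n,\alpha})\to\alpha$.*

SZ also use the leading-order matrix $R^0_{tq}=V_{tq}/(V_tV_q)^{1/2}$. By Lemma 1, $\max|R_{tq}-R^0_{tq}|=O(\lambda^2+T^{-1/2}+n^{-1})$. By (S7) applied to two Gaussian vectors, an entrywise change of size $o(\log^{-2}T)$ in the correlation matrix changes the law of $W_n$ by $o(1)$ in Kolmogorov distance. Thus $R^0$ may replace $R$ in Theorem 2(ii) when $\lambda\log T\to0$.

## 4. Failure of calibration without B1 or B2

**Theorem 3.** *Let $C_{sh}=2^{-|s-h|}\Sigma$ and fix $\alpha\in(0,1)$. Then $H_0$, C1, C3 and C4 hold, and (U) fails in both of the following cases.*

*(i) If $p=T=n$ and $\Sigma=I_p+pe_1e_1^{\mathrm T}$, then B1 holds and $\mathrm{pr}(\mathcal M_n>W_{n,\alpha})\to1$.*

*(ii) If $p=T=\lceil\exp\exp(n^5)\rceil$ and $\Sigma=I_p$, then B2 holds and $\mathrm{pr}(\mathcal M_n>W_{n,\alpha})=0$ for all large $n$.*

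In case (i), the variance formula is too small by a factor tending to two. Case (ii) rests on the deterministic inequality $|\mathcal M_n|\le n^2/2$. We do not claim that B1 and B2 are the weakest possible conditions for (U).

## Supplementary material

### S1. Notation and standard inequalities

Throughout, $H_0$ and A hold, $n$ is large, and implied constants depend only on $K$. By scale invariance we take $\operatorname{tr}(\Sigma^2)=1$. Let $M_{ss'}=\Gamma_s^{\mathrm T}\Gamma_{s'}$ and $c_{sh}=\|C_{sh}\|$. Then $\langle M_{ss'},M_{hh'}\rangle=\vartheta_{ss'hh'}$, $\|M_{ss'}\|=1$ and $\|\Gamma_s\|_{\rm op}^2=\lambda\le1$. Consequently

$$c_{sh}\le c_{ss}=1,\qquad \|C_{sh}\|_{\rm op}\le\lambda,\qquad |\vartheta_{ss'hh'}|\le c_{sh}c_{s'h'},\qquad \sum_hc_{sh}^2\le K .$$

Put $N_t=w(t)\hat D_{nt}$, $v_t^2=\operatorname{var}(N_t)$, $F_t=N_t/v_t$ and $\Lambda=\log\log T$. Let $t^*=\min(t,T-t)$, so that $w(t)\asymp Tt^*$. For $1/2\le a<b\le T/2$, define

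$$I(a,b)=\{t\in\mathcal T:a<t^*\le b\}.$$

Reversing time preserves the hypotheses and exchanges $t$ with $T-t$.

Split $L_t=L_t^d+L_t^o$ into its diagonal and off-diagonal parts. The diagonal entries are $d_t(s)=T-t$ for $s\le t$ and $d_t(s)=t$ for $s>t$. Hence

$$\sum_sd_t(s)=2w(t),\qquad \sum_sd_t(s)^2=Tw(t),\qquad \|L_t^o\|^2=2w(t). \tag{S1}$$

We use the following standard facts.

**(F1)** The expectation of a product of centered jointly Gaussian variables is the sum, over all pairings, of the products of covariances. A polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\|P\|_{L^r}\le(r-1)^{k/2}\|P\|_{L^2}$ for $r\ge2$ (Janson, 1997, Chapters 1 and 5).

**(F2)** If $X_0=0$ and $E(X_t-X_q)^4\le|t-q|^2$ for all integers $0\le t,q\le\nu$, then $E\max_{t\le\nu}X_t^4\lesssim\nu^2$ (Móricz, 1976, Theorem 1).

**(F3)** Let $W$ be the maximum of $k$ jointly Gaussian $N(0,1)$ variables. Then $\operatorname{var}(W)\le1$, $Ee^{u(W-EW)}\le e^{u^2/2}$ and $EW\le(2\log k)^{1/2}$. If all pairwise correlations are at most $1/2$, then $EW\gtrsim(\log k)^{1/2}$ (Boucheron, Lugosi and Massart, 2013, Chapters 2, 3, 5 and 13).

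**(F4)** For any $W$ as in the first sentence of (F3), $\sup_x\mathrm{pr}(|W-x|\le\epsilon)\le4\epsilon(EW+1)$ (Chernozhukov et al., 2015, Theorem 3).

**(F5)** A U-statistic of order four with kernel $H(Z_1,\dots,Z_4)$ has variance $\lesssim n^{-1}\max_j\operatorname{var}E(H\mid Z_j)+n^{-2}EH^2$ (Hoeffding, 1948).

### S2. The harmonic representation

For a $T\times T$ matrix $B$, define two tensors with four slots each:

$$A(B)_{x_1x_2x_3x_4}=\sum_{s,s'}B_{ss'}(M_{ss'})_{x_1x_3}(M_{ss'})_{x_2x_4},\qquad \Omega=\frac1{4P_n^4}{\sum}^*(e_i-e_k)^{\otimes2}\otimes(e_j-e_l)^{\otimes2}.$$

Put $A_t=A(L_t)$ and $z=(Z_1,\dots,Z_n)\in\mathbb R^n\otimes\mathbb R^m$. Regard $\Omega\otimes A_t$ as a tensor with four slots over $\mathbb R^n\otimes\mathbb R^m$. Then (1) gives

$$N_t=\langle\Omega\otimes A_t,\ z^{\otimes4}\rangle .$$

Contracting any two slots of $\Omega\otimes A_t$ gives zero:

- For slots 1 and 2, the factor $A_t$ becomes $\sum L_t(s,s')\Gamma_{s'}^{\mathrm T}\Sigma\,\Gamma_{s'}$ under $H_0$. This vanishes because the columns of $L_t$ sum to zero. Slots 3 and 4 are symmetric.
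- For any other pair, the factor $\Omega$ vanishes because $e_i-e_k$ is orthogonal to $e_j-e_l$.

Thus $N_t$ is harmonic and homogeneous of degree four. In the pairing formula (F1), every pairing that joins two slots of the same tensor contributes zero. In particular, $EF_t=0$.

Since $z\cdot\nabla F_t=4F_t$ and the Laplacian of $F_t$ vanishes, Gaussian integration by parts gives

$$E\{F_t\,\varphi(z)\}=\tfrac14E(\nabla F_t\cdot\nabla\varphi) \tag{S2}$$

for smooth $\varphi$ with polynomially bounded gradient. Define $\tau_{tq}=\frac14\nabla F_t\cdot\nabla F_q$. By (S2), $E\tau_{tq}=R_{tq}$.

Finally, the matrix $(c_{sh}^2)$ is symmetric with row sums at most $K$, so its operator norm is at most $K$. Therefore

$$\|A(B)\|^2\le\sum|B_{ss'}||B_{hh'}|\,c_{sh}^2c_{s'h'}^2\le K^2\|B\|^2. \tag{S3}$$

**Lemma 1.** *Let $V'_{tq}=\sum L_t(s,s')L_q(h,h')\operatorname{tr}\{(C_{sh}C_{s'h'}^{\mathrm T})^2\}$. Uniformly in $t$ and $q$, we have $V_t\asymp n^2v_t^2\asymp Tw(t)$ and*

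$$\tfrac14n^2\operatorname{cov}(N_t,N_q)=V_{tq}+V'_{tq}+O(n^{-1})(V_tV_q)^{1/2},\qquad \frac{V'_{tq}}{(V_tV_q)^{1/2}}=\delta_{tq}+O(T^{-1/2}),$$

*where $0\le\delta_{tq}\lesssim\lambda^2$.*

*Proof.* We have $V_{tq}=\langle A_t,A_q\rangle$ and $V'_{tq}=\langle A_t,A_q^{(12)}\rangle$, where a superscript permutes the slots. By (S1) and (S3),

$$Tw(t)\le\sum_{s,h}d_t(s)d_t(h)c_{sh}^4=\|A(L_t^d)\|^2\le K^2Tw(t),\qquad \|A(L_t^o)\|^2\le2K^2w(t).$$

So $V_t\asymp Tw(t)$, and the off-diagonal parts contribute $O(T^{-1/2})(V_tV_q)^{1/2}$ to $V'_{tq}$. The diagonal parts contribute $\sum d_t(s)d_q(h)\|C_{sh}C_{sh}^{\mathrm T}\|^2$. This is nonnegative and at most $\lambda^2KT\{w(t)w(q)\}^{1/2}$.

By the pairing formula,

$$\operatorname{cov}(N_t,N_q)=\sum_{\pi\in S_4}\langle\Omega,\Omega^\pi\rangle\langle A_t,A_q^\pi\rangle .$$

Write $\Omega=\Omega_0+\Omega_1$, where $\Omega_0=(P_n^2)^{-1}\sum_{i\ne j}e_i\otimes e_i\otimes e_j\otimes e_j$. The remainder $\Omega_1$ is supported on entries with at least three distinct indices, and $\|\Omega_1\|^2=2/P_n^3+1/P_n^4$. Hence $\langle\Omega,\Omega^\pi\rangle$ equals $1/P_n^2+O(n^{-3})$ for the eight permutations preserving $\{\{1,2\},\{3,4\}\}$, and is $O(n^{-3})$ otherwise.

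Since $A_q$ is invariant under $(12)(34)$ and $(13)(24)$, four of these eight permutations give $V_{tq}$ and four give $V'_{tq}$. This proves the covariance formula, and $n^2v_t^2\asymp V_t$ follows. ∎

**Lemma 2.** *If $t^*\le q^*$, then $\operatorname{var}(\tau_{tq})\lesssim(t^*)^{-1/2}$ and $|R_{tq}|\lesssim(t^*/q^*)^{1/2}$.*

*Proof.* A *diagram* $\gamma$ on several tensors is a pairing of all their slots in which no pair lies within one tensor. Its value is the resulting full contraction. Contracting the tensors one at a time and applying Cauchy–Schwarz at each step gives

$$|\gamma(f_1,\dots,f_k)|\le\|f_1\|\cdots\|f_k\|. \tag{S4}$$

Let $g_s=n\Omega\otimes A(e_se_s^{\mathrm T})$ and $\beta_t(s)=d_t(s)/(nv_t)$. The tensor of $F_t$ is $f_t=\Omega\otimes A_t/v_t$. By (S1), (S3), Lemma 1 and $\|\Omega\|\lesssim n^{-1}$,

$$\|f_t\|\lesssim1,\qquad \Big\|f_t-\sum_s\beta_t(s)g_s\Big\|\lesssim T^{-1/2},$$

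$$\sum_s\beta_t(s)\lesssim(t^*)^{1/2},\qquad \sum_s\beta_t(s)^2\lesssim1,\qquad \max_s\beta_t(s)\lesssim(t^*)^{-1/2}.$$

By (S4), replacing each $f_t$ by $\sum_s\beta_t(s)g_s$ changes a diagram on at most four tensors by $O(T^{-1/2})$.

Consider a diagram on $g_{s_1},\dots,g_{s_k}$, with $k\le4$ and with $m_{ij}$ pairs joining tensors $i$ and $j$. Its value is a diagram on copies of $n\Omega$, which is $O(1)$ by (S4), times a product of traces

$$\operatorname{tr}(M_{h_1h_1}\cdots M_{h_rh_r})=\operatorname{tr}(C_{h_1h_2}\cdots C_{h_rh_1}),\qquad r\ge2 .$$

Each pair of the diagram supplies one factor $C$. Applying (S4) to each trace yields

$$|\gamma(g_{s_1},\dots,g_{s_k})|\lesssim\prod_{i<j}c_{s_is_j}^{m_{ij}}. \tag{S5}$$

The correlation $R_{tq}$ is a sum of 24 diagrams on $f_t,f_q$. Therefore

$$|R_{tq}|\lesssim\sum_{s,h}\beta_t(s)\beta_q(h)c_{sh}^4+T^{-1/2}\lesssim(t^*/q^*)^{1/2}.$$

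Next apply the pairing formula to $E\tau_{tq}^2$. This gives a bounded number of diagrams on $f_t,f_q,f_t,f_q$, in each of which the first two tensors are joined and the last two are joined. Those with no pair between these two groups sum to $(E\tau_{tq})^2$. Hence only connected diagrams enter the variance.

Every tensor has four slots, so $m_{12}=m_{34}$, $m_{13}=m_{24}$ and $m_{14}=m_{23}$, and these three numbers sum to four. One of them is at least two. By connectedness, another is at least one. After relabeling, the product in (S5) is at most

$$c_{s_1s_2}^2c_{s_3s_4}^2c_{s_1s_3}c_{s_2s_4}\le\tfrac12\,c_{s_1s_2}^2c_{s_3s_4}^2\,(c_{s_1s_3}^2+c_{s_2s_4}^2).$$

Each of the two terms on the right is a product along a path with four vertices. With any one index fixed, its sum over the other three is at most $K^3$. Bound the product of the four weights by the mean of their fourth powers. We obtain

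$$\operatorname{var}(\tau_{tq})\lesssim\sum_s\{\beta_t(s)^4+\beta_q(s)^4\}+T^{-1/2}\lesssim1/t^*+T^{-1/2}\lesssim(t^*)^{-1/2}. \qquad∎$$

### S3. Proof of Theorem 1

**Lemma 3.** *Let $I=I(a,b)$.*

*(i) $E\max_IF_t^4+E\max_IG_t^4\lesssim\log(2b/a)$.*

*(ii) $EW_n\lesssim\Lambda^{1/2}$.*

*(iii) If $b/a\to\infty$, then $E\max_IG_t\gtrsim\{\log\log(b/a)\}^{1/2}$.*

*Proof.* Set $L_0=0$. On the diagonal, $L_t-L_q$ has $|t-q|$ entries of modulus at most $T$, and the others have modulus $|t-q|$. Off the diagonal, it has at most $2T|t-q|$ nonzero entries, each $\pm1$. Thus $\|L_t-L_q\|^2\le4T^2|t-q|$.

Let $X_t$ be either $(nv_t/T)F_t$ or $(nv_t/T)G_t$, with $X_0=0$. The two choices have the same covariance. By (S3), (S4) and (F1), $E(X_t-X_q)^4\lesssim|t-q|^2$.

Since $nv_t/T\asymp(t^*)^{1/2}$, fact (F2) shows that the maxima of $F_t^4$ and $G_t^4$ over any block $\{\nu/2<t^*\le\nu\}$ have bounded expectation. The set $I$ is covered by $O\{\log(2b/a)\}$ such blocks, which proves (i).

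The whole of $\mathcal T$ is covered by $O(\log T)$ blocks. By (F3), the block maxima $W^{(j)}$ of $G$ satisfy

$$EW_n\le u^{-1}\log\sum_jEe^{uW^{(j)}}\lesssim1+u+\Lambda/u .$$

Taking $u=\Lambda^{1/2}$ proves (ii).

By Lemma 2, a geometric progression in $(a,b]$ with a large constant ratio gives $\gtrsim\log(b/a)$ indices whose pairwise correlations are at most $1/2$. Now (F3) gives (iii). ∎

**Lemma 4.** *For $I=I(a,b)$ with $b\ge2$,*

$$\mathrm{Kol}\big(\max\nolimits_IF_t,\ \max\nolimits_IG_t\big)\lesssim(\log b)^{5/3}a^{-1/12}.$$

*Proof.* Let $\rho=\log(2b)$, so that $|I|\le e^\rho$. Put $\Delta=E\max_{t,q\in I}|\tau_{tq}-R_{tq}|$. Each $\tau_{tq}$ has degree six. Lemma 2 and (F1) with $r=2\rho$ give

$$\Delta\le|I|^{2/r}\max_{t,q\in I}\|\tau_{tq}-R_{tq}\|_{L^r}\lesssim\rho^3a^{-1/4}. \tag{S6}$$

For $\epsilon>0$, let $S(y)=(\epsilon/\rho)\log\sum_{t\in I}e^{\rho y_t/\epsilon}$. Then

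$$0\le S(y)-\max_ty_t\le\epsilon,\qquad \sum_t|\partial_tS|=1,\qquad \sum_{t,q}|\partial_{tq}S|\le2\rho/\epsilon .$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The function $\phi=\chi\{(S-x)/\epsilon\}$ lies between the indicators of $\{\max y_t\le x\}$ and $\{\max y_t\le x+2\epsilon\}$. It satisfies $\sum_{t,q}|\partial_{tq}\phi|\lesssim\rho/\epsilon^2$.

Take $G$ independent of $F$. By (S2) and integration by parts in $G$,

$$E\phi(F)-E\phi(G)=\frac12\int_0^1\sum_{t,q\in I}E\big\{(\tau_{tq}-R_{tq})\,\partial_{tq}\phi(\sqrt u\,F+\sqrt{1-u}\,G)\big\}\,du=O(\rho\Delta/\epsilon^2).$$

By (F3) and (F4), the Kolmogorov distance is therefore $\lesssim\rho\Delta/\epsilon^2+\epsilon\rho^{1/2}$. Optimizing over $\epsilon$ gives

$$\mathrm{Kol}\big(\max\nolimits_IF_t,\ \max\nolimits_IG_t\big)\lesssim(\rho^2\Delta)^{1/3}. \tag{S7}$$

Now insert (S6). ∎

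*Proof of Theorem 1.* Let $\ell=(\log T)^{24}$ and $J=I(\ell,T/\ell)$. Lemma 4 gives

$$\mathrm{Kol}\big(\max\nolimits_JF_t,\ \max\nolimits_JG_t\big)\lesssim(\log T)^{-1/3}.$$

By Lemma 3(ii), Lemma 3(iii) and (F3), $\max_JG_t\asymp\Lambda^{1/2}$ with probability tending to one. The same is then true of $\max_JF_t$.

The complement of $J$ is $I(1/2,\ell)\cup I(T/\ell,T/2)$. By Lemma 3(i),

$$\max_{t\notin J}(|F_t|+|G_t|)=O_p(\Lambda^{1/4}). \tag{S8}$$

Hence, with probability tending to one, $\mathcal M_n^\circ=\max_JF_t$ and $W_n=\max_JG_t$. ∎

### S4. Proof of Theorem 2

**Lemma 5.** *For $1\le b\le T/2$, there is a random variable $\eta\ge0$ such that*

$$\max_{t^*\le b}|\hat V_t/V_t-1|\lesssim\eta+\eta^{1/2},\qquad E\eta\lesssim b/n^2+\log(2b)/n .$$

*Proof.* The kernel of (1) is $H=(\xi^{\mathrm T}M_{ss'}\zeta)(\xi^{\mathrm T}M_{hh'}\zeta)$, where $\xi=(Z_1-Z_3)/\sqrt2$ and $\zeta=(Z_2-Z_4)/\sqrt2$. Each factor has variance one, so $EH^2\lesssim1$ by (F1).

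Up to an additive constant, $E(H\mid Z_1)=\frac12Z_1^{\mathrm T}\Gamma_s^{\mathrm T}C_{s'h'}\Gamma_hZ_1$, whose variance is at most $c_{s'h'}^2$. The other three projections are symmetric. By (F5),

$$E(U_{ss'hh'}-\vartheta_{ss'hh'})^2\lesssim n^{-2}+n^{-1}(c_{sh}^2+c_{s'h'}^2).$$

By time reversal it suffices to treat $t\le b$. For $1\le\nu\le b$, let $\bar L=\max_{t\le\nu}|L_t|$ entrywise. Row $s$ of $\bar L$ sums to at most $2T$, and to at most $2\nu$ if $s>\nu$. With the weights $\omega=\bar L(s,s')\bar L(h,h')$, summation over all four indices gives

$$\sum\omega\le16\nu^2T^2,\qquad \sum\omega\,\vartheta^2\le\sum\omega\,c_{sh}^2=\sum\omega\,c_{s'h'}^2\le8K\nu T^2 .$$

Thus $\eta_\nu=(\nu T^2)^{-1}\sum\omega(U-\vartheta)^2$ satisfies $E\eta_\nu\lesssim\nu/n^2+1/n$.

For $\nu/2<t\le\nu$ we have $V_t\asymp\nu T^2$. The identity $U^2-\vartheta^2=(U-\vartheta)^2+2\vartheta(U-\vartheta)$ and Cauchy–Schwarz give $|\hat V_t/V_t-1|\lesssim\eta_\nu+\eta_\nu^{1/2}$. Let $\eta$ be the sum of the $\eta_\nu$ over $\nu=b,b/2,b/4,\dots$ with $\nu\ge1$. ∎

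*Proof of Theorem 2.* Write $\mathcal M_n=\max_t\theta_tF_t$, where $\theta_t\ge0$. By Lemma 1,

$$\theta_t^2=\frac{n^2v_t^2}{4\hat V_t}=\big\{1+\delta_{tt}+O(T^{-1/2}+n^{-1})\big\}\frac{V_t}{\hat V_t},\qquad 0\le\delta_{tt}\lesssim\lambda^2. \tag{S9}$$

(i) Take $b=\min(n,T/2)$ and $I=I(b^{1/2},b)$. By Lemma 3(iii), (F3) and Lemma 4, both $\max_IG_t$ and $\max_IF_t$ tend to infinity in probability. By Lemma 5 and (S9), $\min_I\theta_t\ge1/2$ with probability tending to one. The claim follows.

(ii) Under B1, $\log T\le2\log n$ eventually. Apply Lemma 5 with $b=T/2$ and with $b=T/\ell$. Together with (S9) and B2, this gives

$$\max_{\mathcal T}\theta_t=O_p(1),\qquad \max_J|\theta_t-1|=O_p\{\lambda^2+\ell^{-1/2}+(n^{-1}\log n)^{1/2}\}=o_p(1/\Lambda).$$

Recall (S8), and that $\max_JF_t\asymp\Lambda^{1/2}$ with probability tending to one. The maximum defining $\mathcal M_n$ is therefore also attained in $J$ with probability tending to one. Hence

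$$\mathcal M_n=\{1+o_p(1/\Lambda)\}\,\mathcal M_n^\circ=\mathcal M_n^\circ+o_p(\Lambda^{-1/2}).$$

By (F4) and Lemma 3(ii), intervals of length $o(\Lambda^{-1/2})$ have uniformly vanishing probability under the law of $W_n$. Theorem 1 now gives (U). ∎

### S5. Proof of Theorem 3

Condition C4 holds with $\psi(k)=16^{-k}$, so A holds. After normalization, the left side of C1 is at most $1$ and that of C3 is at most $w(t)^2$. Since $V_t\asymp Tw(t)$, both conditions hold. By Lemma 3 and (F3), $EW_n\asymp\Lambda^{1/2}$ and $W_{n,\alpha}=EW_n+O(1)$, where the last constant depends on $\alpha$.

(i) Each $C_{sh}$ is a multiple of $\Sigma$, so $V'_{tq}=V_{tq}\operatorname{tr}(\Sigma^4)/\operatorname{tr}^2(\Sigma^2)$. The last ratio tends to one. Lemmas 1 and 5 then give $\max_t|\theta_t-\sqrt2|\to0$ in probability.

By Theorem 1 and (F3), $\mathcal M_n^\circ/EW_n\to1$ in probability. Hence $\mathcal M_n/W_{n,\alpha}\to\sqrt2$ in probability, and the rejection probability tends to one.

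(ii) By (1), $U_{ss'hh'}=\langle u_{ss'},u_{hh'}\rangle$, where $u_{ss'}$ is the image of the $n\times n$ matrix $(Y_{is}^{\mathrm T}Y_{js'})_{i,j}$ under a fixed linear map. The symmetric matrix

$$Q=\sum_{s,s'}L_t(s,s')\,u_{ss'}u_{ss'}^{\mathrm T}$$

therefore has rank at most $n^2$. Also, $\operatorname{tr}Q=N_t$ and $\operatorname{tr}(Q^2)=\hat V_t$.

Cauchy–Schwarz applied to the nonzero eigenvalues of $Q$ gives $N_t^2\le n^2\hat V_t$. Thus $|\hat D_{nt}|/\hat\sigma_{nt}\le n^2/2$ for every $t$ and every data set. On the other hand, $W_{n,\alpha}\gtrsim\Lambda^{1/2}\ge n^{5/2}$ for large $n$. So the test eventually never rejects. ∎
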